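# A short proof of a corrected strong convergence theorem for a subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Yang and Yin stated that an anchored subgradient extragradient method converges strongly to a common solution of a pseudomonotone variational inequality and a fixed point problem in any 2-uniformly convex Banach space. The statement is false as printed, even on the real line. We prove it after adding four conditions: a uniformly Gâteaux differentiable norm, a bound on the step size parameter, relative quasi-nonexpansiveness of the fixed point mapping, and a restriction on the averaging weights. The first three are automatic in Hilbert spaces, and examples show that none of the four can simply be deleted. The proof rests on one recursive inequality. It needs no preliminary boundedness step, no division into cases and no lemma on real sequences.

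**Keywords:** variational inequalities; subgradient extragradient method; Halpern iteration; fixed point problem; strong convergence

**Mathematics Subject Classification:** 47J25, 47H09, 65J15, 90C33

## 1. Introduction

Variational inequalities have been a common language for problems of optimization and mechanics since the work of Hartman and Stampacchia [1]. Korpelevich [2] solved monotone ones with two projections per step, and Censor, Gibali and Reich [3] replaced the second by a projection onto a half-space. Kraikaew and Saejung [4] made this method strongly convergent in Hilbert spaces by adding Halpern's anchor [5]. Vuong [6] treated the extragradient method for weakly continuous pseudomonotone mappings.

Banach space methods for monotone mappings were given by Liu and Kong [7] and by Ma [8]. Ma, Yang and Yin [9] then proposed Algorithm 3.1 below for a pseudomonotone variational inequality coupled with a nonexpansive mapping $T$. Their Theorem 3.1 asserts that the iterates converge strongly to the generalized projection of the starting point onto the common solution set $\Omega$. It allows any 2-uniformly convex space, any $\mu\in(0,1)$, and any weights $\alpha_n,\beta_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

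**In this generality the theorem is false**, so it cannot be proved as printed. We obtain the same conclusion for the same iteration, whenever $T$ is defined at the points to which it is applied, under four further conditions. The notation is that of Section 2.

- (C1) The norm is uniformly Gâteaux differentiable.
- (C2) $\mu\tau<1$, where $\tau$ is the 2-uniform convexity constant.
- (C3) $\varphi(u,Tx)\le\varphi(u,x)$ for all $u\in\Omega$ and all $x$ in the domain of $T$.
- (C4) $\alpha_n/\beta_n\to0$ and $\sum(1-\beta_n)\alpha_n=\infty$.

The argument in [9] uses (C2) and (C3) without assuming them. It also passes to the limit in $\langle Jx_n-Jy_n,z-y_n\rangle$, which is the step that (C1) justifies. Condition (C4) follows from the hypotheses of [9] if $\beta_n$ stays away from $0$ and $1$.

The usual proof of such a theorem is presented in abstract form by Aoyama, Kimura and Kohsaka [10]. One bounds the iterates, linearizes the anchor term, and uses the variational characterization of the projection onto $\Omega$. One then separates two cases by Maingé's lemma [11] and applies Xu's lemma [12]. The case analysis can be moved into a lemma on real sequences [13]; see also [14, Lemma 3.1]. It can also be avoided by dividing the residual by the anchor weight and absorbing it into the error term, a device from Hilbert space work on split problems [15,16].

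We borrow this last device, but we do not linearize. An exact identity keeps the distance to the anchor in the recursion, and the error term becomes that distance plus a penalty whose weight tends to infinity. A single bound on the error term then gives weak compactness and vanishing residuals, and lower semicontinuity identifies the limit. We also replace the perturbation argument of [6,9] for weak cluster points by a few lines that stay inside the feasible set.

Section 2 collects the tools, Section 3 proves the theorem, and Section 4 gives the counterexamples.

## 2. Mathematical preliminaries

Let $X$ be a real 2-uniformly convex Banach space satisfying (C1). This means that, for each $y$, the limit of $(\|x+sy\|-\|x\|)/s$ as $s\to0$ exists uniformly for $\|x\|=1$. Every uniformly smooth space has this property. The space $X$ is reflexive, and the normalized duality mapping $J$, the derivative of $\frac12\|\cdot\|^2$, is a bijection onto $X^*$. Following Alber [17], put
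$$\varphi(u,x)=\|u\|^2-2\langle Jx,u\rangle+\|x\|^2 .$$
This is $V(Jx,u)$ in the notation of [9]. It is convex and continuous in $u$, hence weakly lower semicontinuous in $u$.

We quote three standard facts.

**(F1)** (See [18].) There is a least constant $\tau\ge1$ such that $\|u-x\|^2\le\tau\varphi(u,x)$ for all $u,x\in X$.

**(F2)** (See [19].) If $\{x_n\},\{y_n\}$ are bounded and $x_n-y_n\to0$, then $\langle Jx_n-Jy_n,u\rangle\to0$ for every $u\in X$.

**(F3)** (Browder [20].) Let $D\subset X$ be closed and convex, and let $T:D\to X$ be nonexpansive, that is, $1$-Lipschitz. If $t_n\in D$, $t_n\rightharpoonup q$ and $t_n-Tt_n\to0$, then $Tq=q$.

For $\xi\in X^*$, the generalized projection $P_K\xi$ is the minimizer of $\|y\|^2-2\langle\xi,y\rangle$ over $K$, whenever there is exactly one. Thus $P_KJx$ minimizes $\varphi(\cdot,x)$ over $K$. If $K$ is nonempty, closed and convex, then $y=P_K\xi$ exists and satisfies the first-order condition
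$$\langle\xi-Jy,u-y\rangle\le0\qquad(u\in K).\tag{2.1}$$

Expanding the definition gives $\varphi(u,y)+\varphi(y,x)-\varphi(u,x)=2\langle Jx-Jy,u-y\rangle$. Hence, for $g\in X^*$,
$$\langle Jx-g-Jy,u-y\rangle\le0\iff\varphi(u,y)+\varphi(y,x)\le\varphi(u,x)+2\langle g,u-y\rangle.\tag{2.2}$$

The difference $\varphi(u,x)-\varphi(w,x)=\|u\|^2-\|w\|^2-2\langle Jx,u-w\rangle$ is affine in $Jx$. Therefore, if $Jw=sJa+(1-s)Jb$, then
$$\varphi(u,w)=s\,[\varphi(u,a)-\varphi(w,a)]+(1-s)\,[\varphi(u,b)-\varphi(w,b)].\tag{2.3}$$
This is the familiar mean–variance identity for Bregman distances (compare [21]).

Let $C\subset X$ be nonempty, closed and convex, let $F:X\to X^*$, and put
$$S=\{q\in C:\langle Fq,u-q\rangle\ge0\text{ for all }u\in C\}.$$

**Definition 2.1.** The mapping $F$ is *pseudomonotone on $C$* if $\langle Fy,w-y\rangle\ge0$ implies $\langle Fw,w-y\rangle\ge0$ for $y,w\in C$. It is *sequentially weakly continuous on $C$* if $y_n\in C$ and $y_n\rightharpoonup q$ imply $Fy_n\rightharpoonup Fq$.

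The next proof adapts the segment argument behind Minty's lemma (see [22]).

**Lemma 2.1.** *Let $F$ be pseudomonotone and sequentially weakly continuous on $C$. If $y_n\in C$, $y_n\rightharpoonup q$ and $\liminf\langle Fy_n,u-y_n\rangle\ge0$ for every $u\in C$, then $q\in S$.*

*Proof.* We have $q\in C$. Suppose that $\langle Fq,u-q\rangle<0$ for some $u\in C$. By continuity, there is $s\in(0,1)$ such that the point $w=q+s(u-q)\in C$ satisfies $\langle Fw,w-q\rangle<0$. The lower limit of
$$\langle Fy_n,w-y_n\rangle=\langle Fy_n,u-y_n\rangle+(1-s)\langle Fy_n,q-u\rangle$$
is at least $(1-s)\langle Fq,q-u\rangle>0$. Pseudomonotonicity gives $\langle Fw,w-y_n\rangle\ge0$ for large $n$. Hence $\langle Fw,w-q\rangle\ge0$, a contradiction. □

## 3. Main results

**Assumption 3.1:**

(a) $X$ is a real 2-uniformly convex Banach space, and $C\subset X$ is nonempty, closed and convex.

(b) $F:X\to X^*$ is $L$-Lipschitz on $X$, and it is pseudomonotone and sequentially weakly continuous on $C$.

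(c) $T:D\to X$ is nonexpansive, where $D$ is a closed convex set containing the points $t_n$ below, and $\Omega=S\cap\operatorname{Fix}(T)\ne\emptyset$.

These are the assumptions of [9], except for the domain of $T$. There $D=C$, although $t_n$ need not lie in $C$. Our wording covers $D=C$ whenever the iteration is defined, and also $D=X$.

**Algorithm 3.1** ([9])**:**

(Step 0) Fix $x_0\in X$, $\lambda_0>0$, $\mu\in(0,1)$, weights $\alpha_n,\beta_n\in(0,1)$, and a summable sequence $\theta_n\ge0$.

(Step 1) Put
$$y_n=P_C(Jx_n-\lambda_nFx_n),\qquad H_n=\{u\in X:\langle Jx_n-\lambda_nFx_n-Jy_n,u-y_n\rangle\le0\}.$$

(Step 2) Put $z_n=P_{H_n}(Jx_n-\lambda_nFy_n)$, and define $t_n$ and $x_{n+1}$ by
$$Jt_n=\alpha_nJx_0+(1-\alpha_n)Jz_n,\qquad Jx_{n+1}=\beta_nJz_n+(1-\beta_n)JTt_n .$$

(Step 3) With $r_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2$ and $d_n=\langle Fx_n-Fy_n,z_n-y_n\rangle$, put
$$\lambda_{n+1}=\begin{cases}\min\{\mu r_n/(2d_n),\ \lambda_n+\theta_n\},&d_n>0,\\ \lambda_n+\theta_n,&d_n\le0.\end{cases}$$

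Note that $C\subset H_n$ by (2.1). Since the theorem concerns infinite sequences, we omit the stopping test $x_n=y_n=Tx_n$ of [9].

We begin with the standard extragradient estimate (compare [3,9], and [23] for the step sizes), which we prove in full.

**Lemma 3.1.** *Let Assumption 3.1, (C1) and (C2) hold, and put $\kappa=\frac12(\tau^{-1}-\mu)>0$. Then $\lambda_n$ has a positive limit, and for $p\in S$ and all large $n$,*
$$\varphi(p,z_n)\le\varphi(p,x_n)-\kappa r_n.\tag{3.1}$$

*Proof.* Since $2d_n\le Lr_n$, induction gives $\lambda_n\ge\min\{\mu/L,\lambda_0\}$. The sequence $\lambda_n+\sum_{k\ge n}\theta_k$ is nonincreasing, so $\lambda_n$ has a positive limit.

Both $p$ and $z_n$ lie in $H_n$. By (2.2), the condition (2.1) for $z_n$ and the relation $z_n\in H_n$ give, respectively,
$$\begin{aligned}
\varphi(p,z_n)+\varphi(z_n,x_n)&\le\varphi(p,x_n)+2\lambda_n\langle Fy_n,p-z_n\rangle,\\
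\varphi(z_n,y_n)+\varphi(y_n,x_n)&\le\varphi(z_n,x_n)+2\lambda_n\langle Fx_n,z_n-y_n\rangle.
\end{aligned}$$
Adding these and using (F1), we get
$$\varphi(p,z_n)\le\varphi(p,x_n)-\tau^{-1}r_n+2\lambda_nd_n+2\lambda_n\langle Fy_n,p-y_n\rangle .$$
The last term is nonpositive by pseudomonotonicity. The step size rule gives $2\lambda_nd_n\le\mu(\lambda_n/\lambda_{n+1})r_n$, and $\lambda_n/\lambda_{n+1}\to1$. This proves (3.1). □

**Theorem 3.1.** *Under Assumption 3.1 and (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $P_\Omega Jx_0$.*

*Proof.* By Lemma 2.1 and (F3), the set $\Omega$ is weakly sequentially closed. So the coercive function $\varphi(\cdot,x_0)$ attains its minimum $m$ over $\Omega$. Let $p$ be any minimizer. We show that $x_n\to p$. This also shows that the minimizer is unique, so that $p=P_\Omega Jx_0$. Put
$$\gamma_n=(1-\beta_n)\alpha_n,\qquad e_n=\varphi(t_n,x_0)+\frac{\kappa\beta_n}{2\alpha_n}\Big(r_n+\|z_n-t_n\|^2+\|z_n-Tt_n\|^2\Big).$$

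**Step 1.** *For all large $n$,*
$$\varphi(p,x_{n+1})\le(1-\gamma_n)\varphi(p,x_n)+\gamma_n(m-e_n).\tag{3.2}$$

Apply (2.3) and (F1) to $x_{n+1}$ and to $t_n$. For $x_{n+1}$ use also the elementary bound $s\|a\|^2+(1-s)\|b\|^2\ge s(1-s)(\|a\|+\|b\|)^2\ge s(1-s)\|a-b\|^2$. We obtain
$$\begin{aligned}
\varphi(p,x_{n+1})&\le\beta_n\varphi(p,z_n)+(1-\beta_n)\varphi(p,Tt_n)-\tau^{-1}\beta_n(1-\beta_n)\|z_n-Tt_n\|^2,\\
\varphi(p,t_n)&\le\alpha_n[m-\varphi(t_n,x_0)]+(1-\alpha_n)\varphi(p,z_n)-\tau^{-1}(1-\alpha_n)\|z_n-t_n\|^2.
\end{aligned}$$
Combine these by (C3) and insert (3.1):
$$\begin{aligned}
\varphi(p,x_{n+1})\le{}&(1-\gamma_n)\varphi(p,x_n)+\gamma_n[m-\varphi(t_n,x_0)]\\
&-\kappa(1-\gamma_n)r_n-\tfrac{(1-\beta_n)(1-\alpha_n)}{\tau}\|z_n-t_n\|^2-\tfrac{\beta_n(1-\beta_n)}{\tau}\|z_n-Tt_n\|^2 .
\end{aligned}$$
By (C4), eventually $\gamma_n\le\alpha_n\le\frac12$. Since $\kappa\le\tau^{-1}$, each of the three subtracted terms then has coefficient at least $\frac\kappa2\beta_n(1-\beta_n)=\gamma_n\frac{\kappa\beta_n}{2\alpha_n}$. This is (3.2).

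**Step 2.** *For every $\varepsilon>0$, we have $e_n>m-\varepsilon$ for all large $n$.*

Suppose that $e_n\le m-\varepsilon$ along a subsequence, and take all limits along it. Then $\{t_n\}$ is bounded by (F1), so we may assume that $t_n\rightharpoonup q$. Since $\beta_n/\alpha_n\to\infty$, the mutual distances between $x_n,y_n,z_n,t_n,Tt_n$ tend to zero. Thus $y_n\rightharpoonup q$, and $Tq=q$ by (F3). For $u\in C\subset H_n$, (F2) gives
$$\lambda_n\langle Fx_n,u-y_n\rangle\ge\langle Jx_n-Jy_n,u-y_n\rangle\ge\langle Jx_n-Jy_n,u\rangle+\|y_n\|\big(\|y_n\|-\|x_n\|\big)\to0 .$$
As $\lim\lambda_n>0$ and $Fx_n-Fy_n\to0$, Lemma 2.1 yields $q\in S$. Hence $q\in\Omega$, and
$$m\le\varphi(q,x_0)\le\liminf\varphi(t_n,x_0)\le m-\varepsilon ,$$
which is impossible.

By the two steps, for each $\varepsilon>0$ and all large $n$,
$$\varphi(p,x_{n+1})-\varepsilon\le(1-\gamma_n)\big(\varphi(p,x_n)-\varepsilon\big).$$
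Since $\sum\gamma_n=\infty$, iteration gives $\limsup\varphi(p,x_n)\le\varepsilon$. Therefore $x_n\to p$ by (F1). □

**Corollary 3.1.** *Let Assumption 3.1 hold in a Hilbert space, and let $\mu\in(0,1)$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $x_0$.*

*Proof.* Here $\varphi(u,x)=\|u-x\|^2$ and $\tau=1$, so (C1)–(C3) hold. The conditions on the weights give (C4). □

**Remark 3.1.** Nonexpansiveness entered the proof of Theorem 3.1 only through (F3). The theorem therefore holds also when $T$ is relatively nonexpansive in the sense of [24], since (C3) and the conclusion of (F3) are part of that definition.

## 4. Examples

Each example satisfies the printed hypotheses of [9, Theorem 3.1] and violates its conclusion. Each fails exactly one of (C1)–(C4). Throughout, $C=D=X$, $\lambda_0=1$ and $\theta_n=0$. Unless stated otherwise, $\mu<1/\tau$, $\alpha_n=1/(n+2)$ and $\beta_n=\frac12$. In Examples 4.1–4.3 we have $H_n=X$, and the stopping test of [9] is never met.

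**Example 4.1** (both parts of (C4))**.** Let $X=\mathbb R$, $F=0$ and $x_0=1$, so that $y_n=z_n=x_n$. In both cases below, $\Omega=\{0\}$. For similar obstructions to other Halpern-type schemes, see [25,26].

(i) Take $T=0$ and $\beta_n=1-(n+2)^{-2}$. Then $\alpha_n/\beta_n\to0$, but $x_{n+1}=\beta_nx_n$, so
$$x_n=\frac{n+2}{2(n+1)}\to\frac12 .$$

(ii) Take $T=-I$. With $\delta_k=1/(k+14)$, put $\alpha_{2k}=2\delta_k$ and $\alpha_{2k+1}=\beta_{2k}=\beta_{2k+1}=\delta_k$. Then $\sum\gamma_n=\infty$ and $\alpha_n/\beta_n\le2$. The iteration reads $x_{n+1}=-\rho_nx_n-\gamma_n$, where $\rho_n=1-2\beta_n-\gamma_n$. We have
$$\rho_{2k}\ge1-4\delta_k,\qquad\rho_{2k+1}\ge1-3\delta_k,\qquad\gamma_{2k}=2\gamma_{2k+1}=2\delta_k(1-\delta_k).$$
Hence, if $x_{2k}\ge0$,
$$x_{2k+2}=\rho_{2k+1}\rho_{2k}x_{2k}+(2\rho_{2k+1}-1)\gamma_{2k+1}\ge(1-7\delta_k)x_{2k}+\tfrac12\delta_k .$$
By induction, $x_{2k}\ge\frac1{14}$ and $x_{2k+1}<0$ for all $k$. So $x_n\not\to0$.

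**Example 4.2** (condition (C2))**.** Let $X$ be any space as in Section 2, and let $\mu\in(0,1)$ satisfy $\mu\tau>1$. There are points $a\ne b$ with
$$0<\langle Ja-Jb,a-b\rangle\le\mu\|a-b\|^2 .$$
Indeed, the first inequality holds for all $a\ne b$ by (F1). If the second always failed, then
$$\varphi(x+v,x)=2\int_0^1\langle J(x+sv)-Jx,v\rangle\,ds\ge\mu\|v\|^2$$
for all $x,v$, contrary to the minimality of $\tau$. Put $h=Ja-Jb$, $T=I$, $x_0=a$ and
$$Fx=\frac{\langle h,x-b\rangle}{\langle h,a-b\rangle}\,h .$$
This mapping is monotone, Lipschitz and weakly continuous. Since $Fb=0$ and $Fa=h\ne0$, we have $b\in S$ and $a\notin S$. The algorithm gives $y_0=b$ and $z_0=t_0=x_1=a$. Moreover,
$$\lambda_1=\min\Big\{\frac{\mu\|a-b\|^2}{\langle h,a-b\rangle},\,1\Big\}=1 .$$
Thus $x_n=a\notin\Omega$ for all $n$.

Such a $\mu$ exists whenever $X$ is not a Hilbert space. For if $\tau=1$, then
$$\|x+v\|^2+\|x-v\|^2-2\|x\|^2=\varphi(x+v,x)+\varphi(x-v,x)\ge2\|v\|^2 .$$
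Replacing $(x,v)$ by $(x+v,x-v)$ gives the reverse inequality, and hence the parallelogram law.

**Example 4.3** (condition (C3))**.** Let $X$ be $\mathbb R^2$ with the $\ell_{3/2}$ norm, which is 2-uniformly convex and uniformly smooth. Let $e=(4,1)/\|(4,1)\|$ and $v=(1,-2)$. The vectors $Je$ and $Jv$ are positive multiples of $(2,1)$ and $(1,-\sqrt2)$, so
$$\langle Je,v\rangle=0,\qquad\langle Jv,e\rangle>0 .$$
Take $F=0$, $x_0=0$ and $Tx=v+\langle Je,x\rangle e$. Then $T$ is nonexpansive and $\Omega=v+\mathbb Re$. Since $J$ is homogeneous, induction gives
$$t_n=(1-\alpha_n)x_n,\qquad Tt_n=v,\qquad x_n=(1-2^{-n})v\to v .$$
However, $P_\Omega Jx_0$ is the point of least norm in $\Omega$. This point is not $v$, because $s\mapsto\|v+se\|^2$ has derivative $2\langle Jv,e\rangle\ne0$ at $s=0$.

**Example 4.4** (condition (C1))**.** Let $X$ be 2-uniformly convex but not smooth, for instance $\mathbb R^2$ with $\|x\|^2=\|x\|_1^2+\|x\|_2^2$. The algorithm then requires a selection $J$ of the duality mapping, with $t_n$ and $x_{n+1}$ recovered through the duality mapping of $X^*$. No selection works. Choose a point $a$ whose duality set contains some $j\ne Ja$, and put
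$$h=Ja-j,\qquad Fx=(1+\langle h,x-a\rangle)h,\qquad T=I,\qquad x_0=a .$$
Then $F$ is monotone, Lipschitz and weakly continuous, and $S$ is a hyperplane not containing $a$. Since $Ja-Fa=j$ and $P_Xj=a$, all the points $x_n,y_n,z_n,t_n$ equal $a$. The stopping test of [9] would return the same non-solution.

## 5. Conclusions

Theorem 3.1 of [9] is false as printed, but its conclusion holds under Assumption 3.1 and (C1)–(C4). It then follows from the recursion (3.2) and one weak compactness argument. In Hilbert spaces, once the iteration is defined, only the condition on the weights has to be added. None of the four conditions can be deleted, although we do not claim that they are the weakest possible. In particular, we have not decided whether plain smoothness can replace (C1) in infinite dimensions.
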